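\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{defin}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xs}{x_\star}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Trim-and-Correct Algorithm for Robust Phase Retrieval\\ with Optimal Additive Dependence on Sharpness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of matrix--vector products needed for robust phase retrieval under the sharpness condition, given a good initial point. In existing linear rates, the condition number $\kappa$ of the corrupted problem multiplies $\log(1/\epsilon)$. Under the same sharpness condition, we obtain the bound $O(\min\{\kappa\log(1/\epsilon),\ \chi\log(1/\epsilon)+\kappa\beta^2\})$, where $\chi$ and $\beta$ describe the uncorrupted measurements and do not depend on the corrupted values. For standard Gaussian measurements it is $O(\kappa+\log(1/\epsilon))$. The algorithm does not need $\kappa$, $\chi$ or $\beta$. We prove a matching lower bound in all of these parameters for deterministic algorithms.
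\end{abstract}

\section{Introduction}
In robust phase retrieval (RPR), a nonzero signal $\xs\in\R^n$ is to be recovered, up to sign, from the measurements
\[
b_i=\begin{cases}(a_i^\top\xs)^2,& i\in\mathbb I_1,\\ \text{an arbitrary nonnegative number},& i\in\mathbb I_2,\end{cases}
\]
where the partition $\mathbb I_1\cup\mathbb I_2=\{1,\dots,m\}$ is unknown. Duchi and Ruan \cite{DR} proposed to solve
\begin{equation}\label{RPR}
\min_{x\in\R^n}F(x):=\frac1m\sum_{i=1}^m\left|(a_i^\top x)^2-b_i\right|.
\end{equation}
Nonnegativity is no restriction, since replacing a negative $b_i$ by $0$ changes $F$ by a constant. Let $A$ have rows $a_i^\top$, let $\|\cdot\|$ be the Euclidean or spectral norm, and put
\[
L=\frac2m\|A\|^2,\qquad \Delta(x)=\min\{\|x-\xs\|,\|x+\xs\|\}.
\]
A point $x$ is \emph{$\epsilon$-optimal} if $\Delta(x)\le\epsilon$. Local methods for \eqref{RPR} are analyzed under the sharpness condition $F(x)-F(\xs)\ge\lambda_s\Delta(x)$, with condition number $\kappa_0=L\|\xs\|/(2\lambda_s)$.

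Zheng, Ma and Xue \cite{ZMX} introduced an inexact proximal linear (IPL) algorithm whose subproblems are solved by FISTA. Their main result \cite[Theorem 3]{ZMX} bounds the total number of FISTA iterations by $O(1/\epsilon)$. A suitably tuned subgradient method needs $O(\kappa_0^2\log(1/\epsilon))$ iterations \cite{DDMP}. Zheng, Aybat, Ma and Xue \cite{ZAMX} later obtained $O(C_S\kappa_0\log(1/\epsilon))$ for IPL with adaptive step sizes, under statistical assumptions and with an ideal hyperparameter. Here $C_S=\sqrt m\max_i\|a_i\|/\|A\|\ge1$.

These linear rates charge at least $\kappa_0$ iterations for every halving of the error. However, $\kappa_0$ blows up near the breakdown point of \eqref{RPR}, even if the uncorrupted measurements are well conditioned. For example, if the corrupted measurements are set to zero and carry a share $p<1/2$ of $\|A\xs\|^2$, sharpness at $x=0$ forces $\kappa_0\ge1/(1-2p)$. We show that this price has to be paid only a bounded number of times. Outliers much larger than the current error can be trimmed, and those much smaller are harmless. Only a few error scales can contain a substantial weight of outliers.

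{\bf Our Contributions.} Let $R\ge\Delta(x^0)$ bound the initial error, and let $\ell=\lceil\log_2(R/\epsilon)\rceil$.
\begin{itemize}
\item[(a)] We show that if $\Delta(x^0)<\lambda_s/L$, then one convex problem built from $x^0$ has the true signal as its sharp minimizer (Theorem \ref{thm:model}).
\item[(b)] We propose a trim-and-correct (TAC) algorithm. Under the hypotheses of \cite[Theorem 3]{ZMX}, and from a larger neighborhood, it needs
\begin{equation}\label{headline}
O\left(\min\{\kappa_0\ell,\ \chi\ell+\kappa_0\beta^2\}\right)
\end{equation}
FISTA iterations (Theorem \ref{thm:main}). The second expression is our main result. The pair $(\chi,\beta)$ is given by Definition \ref{def:adm} and involves no further assumption. For standard Gaussian measurements both entries are $O(1)$, so the product $\kappa_0\ell$ becomes the sum $\kappa_0+\ell$.
\item[(c)] We prove that \eqref{headline} is optimal, jointly in $\kappa_0,\chi,\beta$ and $\ell$, among deterministic algorithms that access $A$ through products with $A$ and $A^\top$ (Theorem \ref{thm:lower}).
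\item[(d)] If single rows of $A$ are accessible, a randomized subproblem solver saves a further factor of up to $\sqrt{m/n}$, apart from a logarithm (Theorem \ref{thm:rows}).
\end{itemize}

{\bf Organization.} Section \ref{sec:alg} presents TAC, its convergence and related work. Section \ref{sec:fista} treats the subproblems and the overall complexity, and Section \ref{sec:lower} states the lower bound. All proofs are in Section \ref{sec:proof}, and Section \ref{sec:concl} concludes.

\section{TAC and Its Convergence Analysis}\label{sec:alg}
We use the following two assumptions.

\begin{assumption}[Sharpness]\label{ass:sharp}
There is $\lambda_s>0$ such that $F(x)-F(\xs)\ge\lambda_s\Delta(x)$ for all $x\in\R^n$.
\end{assumption}

\begin{assumption}\label{ass:init}
There is $\zeta\in[0,1)$ such that $\Delta(x^0)\le\zeta\lambda_s/L$.
\end{assumption}

The initial conditions of \cite[Theorem 3]{ZMX} imply Assumption \ref{ass:init} with $\zeta=1/2$. We fix the sign of $\xs$ so that $\Delta(x^0)=\|x^0-\xs\|$, and we set
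\[
\kappa=\frac{\|A\|\,\|A\xs\|}{m\lambda_s}\le\kappa_0,\qquad \bar\kappa=\frac{\kappa}{1-\zeta}.
\]
Since $\lambda_s\|\xs\|\le F(0)-F(\xs)\le\|A\xs\|^2/m$, we have $\kappa\ge1$. Hence $\|A\|\Delta(x^0)\le\|A\xs\|/(2\kappa)\le\|A\xs\|/2$, and in particular $Ax^0\ne0$.

We now divide $A$ by $\|A\|$, $b$ by $\|Ax^0\|^2$, and all points and lengths by $\|Ax^0\|/\|A\|$. This preserves $\kappa,\kappa_0,\zeta$, the ratio $R/\epsilon$, and Definition \ref{def:adm} below. For the algorithms and their analysis we may therefore assume
\begin{equation}\label{norm}
\|A\|=\|Ax^0\|=1,\qquad W:=\|A\xs\|\in[2/3,2],\qquad \Delta(x^0)\le R\le1.
\end{equation}
The choice $R=1$ is always valid. A smaller $R$ can be used if one is known.

\subsection{An Exact Convex Model under the Sharpness Assumption}
For $z\in\R^n$, with the convention $\sgn(0)=1$, define
\[
w_i(z)=|a_i^\top z|,\qquad d_i(z)=\sgn(a_i^\top z)\sqrt{b_i},\qquad f_z(x)=\sum_{i=1}^m w_i(z)\,|a_i^\top x-d_i(z)|.
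\]

\begin{theorem}\label{thm:model}
Under Assumption \ref{ass:sharp}, for all $x,z\in\R^n$,
\[
f_z(x)-f_z(\xs)\ge\frac m2\left(\lambda_s-L\|z-\xs\|\right)\|x-\xs\|.
\]
\end{theorem}

Our subproblems are smoothed versions of this model. For weights $w\ge0$, a vector $d\in\R^m$ and $\eta>0$, consider the weighted Huber function
\begin{equation}\label{huber}
H(x)=H(x;w,d,\eta)=\max_{|y_i|\le w_i\ \forall i}\left\{y^\top(Ax-d)-\frac\eta2\|y\|^2\right\}.
\end{equation}
The maximizer $y(x)$ is the projection of $(Ax-d)/\eta$ onto the box. The function $H$ is convex and nonnegative, its gradient $A^\top y(x)$ is $(1/\eta)$-Lipschitz, and
\begin{equation}\label{sandwich}
H(x)\le\sum_iw_i|a_i^\top x-d_i|\le H(x)+\frac\eta2\|w\|^2.
\end{equation}

\begin{defin}\label{def:step}
Let $M$ be a positive integer. A point $p$ is an \emph{$M$-step} for $H$ from $z$ if, for all $u\in\R^n$,
\begin{align}
H(p)&\le H(u)+\frac{2\|z-u\|^2}{\eta M^2},\label{step1}\\
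\|p-u\|^2&\le2\|z-u\|^2+\eta M^2\left(H(u)-\inf H\right).\label{step2}
\end{align}
\end{defin}

Section \ref{sec:fista} shows that $M$ iterations of FISTA give an $M$-step.

\subsection{Local Convergence of TAC}
Algorithm \ref{alg:tac} aims to halve the error bound in each main iteration. It first fits the measurements with small residuals, doubling a tolerance $\theta$ until the fit is accepted. It then corrects the result on the exact model $f_{x^0}$, with effort proportional to $\theta^2$.

\begin{algorithm}[ht]
\caption{TAC -- A Meta Algorithm}\label{alg:tac}
\begin{algorithmic}
\STATE {\bf Input:} $x^0$, $R$, and positive integers $\ell,N$. Set $\Gamma=0$ and $r_k=2^{-k}R$.
\FOR{$k=0,\dots,\ell-1$}
\STATE Let $\theta$ be the smallest element of $\{2^j:j\in\mathbb Z\}$ with $\theta\ge\max\{\ell^{-1/2},2r_k\}$.
\STATE {\bf Trial.} Add $\theta^2$ to $\Gamma$, and abort if $\Gamma>400$. Let
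\[
S=\left\{i:\ \theta\,\big|w_i(x^k)-\sqrt{b_i}\big|\le r_kw_i(x^k)\right\},\qquad
H_{k,\theta}=H\Big(\cdot\,;\ w(x^k)\mathbf 1_S,\ d(x^k),\ \frac{r_k}{\theta N^2}\Big).
\]
\STATE Compute an $N$-step $p$ for $H_{k,\theta}$ from $x^k$, and test whether
\begin{equation}\label{test}
H_{k,\theta}(p)\le5\theta r_k.
\end{equation}
\STATE If \eqref{test} fails, double $\theta$ and repeat the trial.
\STATE {\bf Correction.} Let $\tilde x$ be the projection of $p$ onto $\{x:\|x-x^k\|\le r_k\}$, and let $M=\lceil N\ell\theta^2\rceil$.
\STATE Let $x^{k+1}$ be an $M$-step for $H(\cdot\,;w(x^0),d(x^0),r_k/(2M))$ from $\tilde x$.
\ENDFOR
\STATE {\bf Output:} $x^\ell$.
\end{algorithmic}
\end{algorithm}

Here $w\mathbf 1_S$ is $w$ with the entries outside $S$ set to zero. The analysis uses the following description of the uncorrupted measurements.

\begin{defin}\label{def:adm}
A pair $(\chi,\beta)$ is \emph{admissible} if for every $h\in\R^n$ there is $y\in\R^m$, supported on $\mathbb I_1$, such that
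\[
y^\top Ah\ge\|A\|\,\|h\|,\qquad \|y\|\le\chi,\qquad |y_i|\le\beta\,\frac{|a_i^\top\xs|}{\|A\xs\|}\quad\forall i.
\]
\end{defin}

Admissibility depends only on $A$, $\xs$ and $\mathbb I_1$. It forces $\chi\ge1$, and it is preserved when $\chi$ or $\beta$ increases. Admissible pairs always exist under sharpness.

\begin{lemma}\label{lem:adm}
\begin{itemize}
\item[(a)] Under Assumption \ref{ass:sharp}, $(2\kappa,2\kappa)$ is admissible.
\item[(b)] Let $A_+$ consist of the rows indexed by $\mathbb I_+=\{i\in\mathbb I_1:b_i>0\}$. Under Assumption \ref{ass:sharp}, $\chi_+:=\|A\|/\sigma_{\min}(A_+)\le2\kappa$, and $\big(\chi_+,\ \chi_+\|A\xs\|/\min_{i\in\mathbb I_+}\sqrt{b_i}\big)$ is admissible.
\item[(c)] There are absolute constants $C,c>0$ with the following property. Let the $a_i$ be i.i.d.\ $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and let $m\ge Cn$. With probability at least $1-Ce^{-cm}$, the pair $\chi=\beta=1600\sqrt{\operatorname{cond}(\Sigma)}$ is admissible for every $\xs\neq0$ and every $\mathbb I_1$ with $|\mathbb I_1|\ge m/2$.
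\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:conv}
Suppose that Assumptions \ref{ass:sharp} and \ref{ass:init} hold and that $(\chi,\beta)$ is admissible. If
\[
N\ge N_\star:=\min\left\{100\bar\kappa,\ \max\left\{16\chi,\ 1800^2\,\bar\kappa\beta^2/\ell\right\}\right\},
\]
then Algorithm \ref{alg:tac} does not abort, and $\Delta(x^k)\le2^{-k}R$ for $0\le k\le\ell$.
\end{theorem}

\subsection{Related Work}
The closest works are \cite{ZMX,ZAMX}, which linearize the intensities $(a_i^\top x)^2$. The model $f_z$ linearizes the amplitudes instead, and its unweighted form is the subproblem of Kim and Lee \cite{KL}. The weights $w_i(z)$ allow us to transfer the sharpness of $F$ with no assumption on $A$. A different anchored convex program, for Gaussian measurements, appears in \cite{HV}.

The smoothing \eqref{huber} follows Nesterov \cite{Nes}, and restarted smoothing for sharp convex problems is known from \cite{GPS}. Given Theorem \ref{thm:model}, these ideas account for the first expression in \eqref{headline}. Trimming large residuals is also an established idea \cite{BJK,ZCL}. The guarantees in those papers require the fraction of outliers to be small enough for trimming to succeed throughout. In TAC a trimmed fit may be wrong, and the analysis bounds the total cost of repairing it.

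Bounds consisting of an identification phase and a faster linear phase are known for first-order methods in linear programming \cite{LY,Xiong}. There the first phase depends on a measure of near-degeneracy, whose analogue here is the smallest nonzero corruption. Our additive term depends on the corrupted values only through $\lambda_s$.

\section{FISTA for the Subproblems and the Overall Complexity}\label{sec:fista}
We use a standard variant of FISTA \cite{BT,Tseng}. Starting from $p_0=v_0=z$, for $j=1,\dots,M$ put $\gamma_j=2/(j+1)$ and
\begin{equation}\label{fista}
q_j=(1-\gamma_j)p_{j-1}+\gamma_jv_{j-1},\quad v_j=v_{j-1}-\frac{\eta j}2\nabla H(q_j),\quad p_j=(1-\gamma_j)p_{j-1}+\gamma_jv_j.
\end{equation}
An iteration costs one product with $A$, one with $A^\top$, and $O(m+n)$ other operations.

\begin{lemma}\label{lem:fista}
The point $p_M$ in \eqref{fista} is an $M$-step for $H$ from $z$.
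\end{lemma}

Given $\epsilon\in(0,R)$, the algorithm TAC+FISTA sets $\ell=\lceil\log_2(R/\epsilon)\rceil$ and runs Algorithm \ref{alg:tac} from $x^0$ in \emph{rounds} $N=1,2,4,\dots$, computing all steps by \eqref{fista}. Consider the first round such that it and all later rounds return an $\epsilon$-optimal point. Let $J(\epsilon)$ be the total number of FISTA iterations up to the end of that round.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:sharp} and \ref{ass:init} hold. There is an absolute constant $C$ such that, for every $\epsilon\in(0,R)$ and every admissible pair $(\chi,\beta)$,
\[
J(\epsilon)\le C\,\mathcal T,\qquad\text{where}\quad \mathcal T:=\min\left\{\bar\kappa\ell,\ \chi\ell+\bar\kappa\beta^2\right\}.
\]
\end{theorem}

By Lemma \ref{lem:adm}(b), on every sharp instance the coefficient of $\ell$ can be taken to be $O(\chi_+)$. This is the worst-case order for solving a linear system with condition number $\chi_+$ \cite{DEM}, although neither $\mathbb I_1$ nor the signs of $A\xs$ are given to us. By Lemma \ref{lem:adm}(c), for standard Gaussian measurements with at most half of them corrupted,
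\[
J(\epsilon)=O\big(\bar\kappa+\log(R/\epsilon)\big)
\]
with high probability, for all corruptions under which the two assumptions hold.

\begin{remark}
Besides the data and $x^0$, TAC+FISTA needs only $\|A\|$ and $\epsilon$. As in \cite{ZMX}, $J(\epsilon)$ counts the work until the accuracy is attained, without a certificate that this has happened. If an upper bound on $N_\star$ is known, a single round suffices. We have not optimized the constants.
\end{remark}

Theorem \ref{thm:conv} allows any solver that produces $M$-steps. A \emph{row operation} is an inner product with one $a_i$ together with $O(n)$ other operations, so TAC+FISTA uses $O(m\mathcal T)$ of them. Variance reduction, which was used for sharp convex problems in \cite{LYs}, can lower this count.

\begin{theorem}\label{thm:rows}
In the setting of Theorem \ref{thm:main}, there is a randomized subproblem solver with which TAC attains the same guarantee after
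$O\big((m\ell+\sqrt{mn}\,\mathcal T)\log(2m\mathcal T)\big)$ row operations in expectation.
\end{theorem}

\section{A Matching Lower Bound}\label{sec:lower}
A \emph{matrix--vector algorithm} receives $b,x^0,R,\epsilon$ and the numbers $\|A\|,\lambda_s,\chi,\beta$. It accesses $A$ only through adaptively chosen products $Ax$ and $A^\top y$. Its other computations are unrestricted.

\begin{theorem}\label{thm:lower}
There are absolute constants $C,c>0$ with the following property. Let $C\le\chi\le\min\{\beta,\hat\kappa\}$, and let $\ell\ge2$ be an integer. For every deterministic matrix--vector algorithm, there is an instance such that
\begin{itemize}
\item[(a)] Assumption \ref{ass:sharp} holds with $\kappa_0\le\hat\kappa$, the pair $(\chi,\beta)$ is admissible, and $\Delta(x^0)\le R\le\lambda_s/(2L)$;
\item[(b)] the algorithm needs at least $c\min\{\hat\kappa\ell,\ \chi\ell+\hat\kappa\beta^2\}$ products to output a $2^{-\ell}R$-optimal point.
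\end{itemize}
The dimensions of the instance are polynomial in the bound in (b).
\end{theorem}

Thus each term in Theorem \ref{thm:main} is needed, including the factor $\beta^2$. In particular, good spectral conditioning of $A_+$ does not suffice by itself: if $\beta^2\ge\ell$, then $\Omega(\hat\kappa\ell)$ products are necessary even for $\chi=O(1)$.

\section{Proofs}\label{sec:proof}
\subsection{Proofs of Theorem \ref{thm:model} and Lemma \ref{lem:adm}}
For $e\in\R$, let $\phi_e(v)=|v|$ if $e=0$, and $\phi_e(v)=\sgn(e)v$ otherwise. This function is $1$-Lipschitz and vanishes at $0$. Fix $h\in\R^n$, and write $s_i=a_i^\top\xs$ and $v_i=a_i^\top h$. Under Assumption \ref{ass:sharp}, the directional derivative of $F$ satisfies
\begin{equation}\label{dirder}
\frac m2F'(\xs;h)=\sum_i\phi_{s_i^2-b_i}(s_iv_i)\ge\frac{m\lambda_s}2\|h\|.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:model}]
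Let $h=x-\xs$ and $u_i=a_i^\top z$. By convexity,
\[
f_z(x)-f_z(\xs)\ge f_z'(\xs;h)=\sum_i|u_i|\,\phi_{s_i-d_i(z)}(v_i).
\]
We compare this sum with the one in \eqref{dirder}. If $u_is_i>0$, then $s_i-d_i(z)=\sgn(u_i)(|s_i|-\sqrt{b_i})$. The $i$-th term is then $\phi_{s_i^2-b_i}(u_iv_i)$, which differs from the $i$-th term of \eqref{dirder} by at most $|u_i-s_i||v_i|$. If $u_is_i\le0$, the two terms differ by at most $(|u_i|+|s_i|)|v_i|=|u_i-s_i||v_i|$. By the Cauchy--Schwarz inequality, the sums differ by at most $\|A\|^2\|z-\xs\|\|h\|=\frac m2L\|z-\xs\|\|h\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:adm}]
Suppose that a number $K$ satisfies
\begin{equation}\label{l1cond}
K\sum_{i\in\mathbb I_1}|s_i||v_i|\ge\|A\|\,\|A\xs\|\,\|h\|\qquad\forall h.
\end{equation}
Then $(K,K)$ is admissible, as we see by taking $y_i=K\sgn(v_i)|s_i|/\|A\xs\|$ for $i\in\mathbb I_1$.

(a). We count every index with $b_i=s_i^2$ as belonging to $\mathbb I_1$, here and in (b). Add \eqref{dirder} for $h$ and for $-h$. The terms in $\mathbb I_2$ cancel, so $\sum_{\mathbb I_1}|s_i||v_i|\ge m\lambda_s\|h\|/2$. This is \eqref{l1cond} with $K=2\kappa$.

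(b). Since $\sum_{\mathbb I_1}|s_i||v_i|\le\|A\xs\|\|A_+h\|$, the proof of (a) gives $\chi_+\le2\kappa$. For $h\ne0$, take $y=\chi_+A_+h/\|A_+h\|$, extended by zeros.

(c). Write $a_i=\Sigma^{1/2}g_i$, and let $G$ have rows $g_i^\top$. For a unit vector $u$, we have $\mathbb P(|g_i^\top u|\le0.1)<0.08$, and slabs form a class of VC dimension $O(n)$. The Gaussian norm bound and the VC inequality (see \cite{Ver}) show that, with the stated probability, $\|G\|\le2\sqrt m$ and $\#\{i:|g_i^\top u|\le0.1\}\le m/8$ for all unit $u$. Apply this to the directions of $\Sigma^{1/2}\xs$ and $\Sigma^{1/2}h$. At least $m/4$ indices of $\mathbb I_1$ avoid both slabs, and hence
\[
\sum_{i\in\mathbb I_1}|s_i||v_i|\ge\frac m{400}\|\Sigma^{1/2}\xs\|\|\Sigma^{1/2}h\|\ge\frac{\|A\|\,\|A\xs\|\,\|h\|}{1600\sqrt{\operatorname{cond}(\Sigma)}}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}
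Throughout this subsection, Assumptions \ref{ass:sharp} and \ref{ass:init} and the normalization \eqref{norm} hold. Put $w_i^\star=|a_i^\top\xs|$ and $e_i=|w_i^\star-\sqrt{b_i}|$. We measure the weight of the outliers at scale $t>0$ by
\[
\varphi(t)=\frac1t\sum_{i:\ e_i\le tw_i^\star}w_i^\star e_i.
\]
Let $\mathcal D=\{2^jR:j\in\mathbb Z\}$. As $t$ ranges over $\mathcal D$, the nonzero contributions of index $i$ form a geometric series with ratio $1/2$ and largest term at most $(w_i^\star)^2$. Therefore
\begin{equation}\label{scales}
\sum_{t\in\mathcal D}\varphi(t)\le2W^2\le8.
\end{equation}

The next lemma describes both outcomes of a trial.

\begin{lemma}[One trial]\label{lem:trial}
Suppose that $\|x^k-\xs\|\le r_k$, and consider a trial with tolerance $\theta$ and output $p$.
\begin{itemize}
\item[(a)] If \eqref{test} fails, then $\varphi(4r_k/\theta)>\theta^2/8$.
\item[(b)] If \eqref{test} holds, $\theta\le1/(180\beta)$ and $N\ge16\chi$, then $\|p-\xs\|\le r_k/4$.
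\end{itemize}
\end{lemma}

\begin{proof}
Write $r=r_k$, $w=w(x^k)$, $d=d(x^k)$ and $H=H_{k,\theta}$. Let $\tau=r/\theta\le1/2$ and $v_i=|a_i^\top(x^k-\xs)|$. Then $\|v\|\le r$ and $S=\{i:|a_i^\top x^k-d_i|\le\tau w_i\}$. Define $\mathbb B=\{i:v_i>\tau w_i\}$.

If $i\notin\mathbb B$, then $v_i\le w_i/2$. So $a_i^\top x^k$ and $a_i^\top\xs$ have the same sign or both vanish, and
\begin{equation}\label{good}
w_i/2\le w_i^\star\le3w_i/2,\qquad |a_i^\top\xs-d_i|=e_i\qquad(i\notin\mathbb B).
\end{equation}

(a). For $i\in S$ we have $|a_i^\top\xs-d_i|\le\tau w_i+v_i$. On $S\cap\mathbb B$ this is at most $2v_i$, while $w_i\le v_i/\tau$. On $S\setminus\mathbb B$, \eqref{good} gives $e_i\le2\tau w_i\le4\tau w_i^\star$ and $w_i\le2w_i^\star$. By \eqref{sandwich},
\[
H(\xs)\le\sum_{i\in S}w_i|a_i^\top\xs-d_i|\le\frac{2r^2}\tau+8\tau\varphi(4\tau)=2\theta r+8\tau\varphi(4\tau).
\]
Now \eqref{step1} with $u=\xs$ and $\eta=r/(\theta N^2)$ yields $H(p)\le4\theta r+8\tau\varphi(4\tau)$. If \eqref{test} fails, then $8\tau\varphi(4\tau)>\theta r$, which proves (a).

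(b). Let $h=p-\xs$, and take $y$ from Definition \ref{def:adm}. For $i\in\mathbb B$ we have $w_i^\star\le w_i+v_i\le3v_i/(2\tau)$. Using $W\ge2/3$, we get
\[
\|y\mathbf 1_{\mathbb B}\|\le\frac\beta W\cdot\frac{3\theta}2\le\frac94\beta\theta\le\frac1{80}.
\]
Put $y'=80\theta(y-y\mathbf 1_{\mathbb B})$. Then $(y')^\top Ah\ge79\theta\|h\|$ and $\|y'\|\le80\theta\chi$.

The support of $y'$ lies in $\mathbb I_1\setminus\mathbb B$. For such $i$, \eqref{good} gives $d_i=a_i^\top\xs$. Hence $|a_i^\top x^k-d_i|=v_i\le\tau w_i$, that is, $i\in S$. Moreover, $|y_i'|\le80\theta\cdot\frac94\beta w_i\le w_i$. So $y'$ is feasible in \eqref{huber} and $(y')^\top(Ap-d)=(y')^\top Ah$. It follows that
\[
5\theta r\ge H(p)\ge79\theta\|h\|-\frac{r}{2\theta N^2}(80\theta\chi)^2\ge79\theta\|h\|-12.5\,\theta r.
\]
Thus $\|h\|\le17.5\,r/79<r/4$.
\end{proof}

\begin{lemma}[Total budget]\label{lem:budget}
If $\|x^j-\xs\|\le r_j$ for all $j\le k$, then $\Gamma<400$ throughout main iteration $k$.
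\end{lemma}

\begin{proof}
Consider all trials that have been added to $\Gamma$ at some moment of iteration $k$. The first trial of iteration $j$ has $\theta^2\le4/\ell+16r_j^2$. Since $R\le1$, first trials contribute at most $4+64/3<26$ in total.

Any other trial $(j,\theta)$ follows a failed trial $(j,\theta/2)$. Assign to it the scale $t=8r_j/\theta\in\mathcal D$. By Lemma \ref{lem:trial}(a), $\theta^2<32\varphi(t)$. For fixed $t$, the value of $\theta$ determines $j$. The trials assigned to $t$ therefore have distinct tolerances, all powers of two, and together they contribute at most $\frac43\cdot32\varphi(t)$. By \eqref{scales}, $\Gamma<26+1024/3<400$.
\end{proof}

\begin{lemma}[Correction]\label{lem:corr}
Suppose that $\|x^k-\xs\|\le r_k$, and let $p$ be the output of the accepted trial. If $\|p-\xs\|\le r_k/4$ or $M\ge100\bar\kappa$, then $\|x^{k+1}-\xs\|\le r_k/2$.
\end{lemma}

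\begin{proof}
Let $r=r_k$ and $\eta=r/(2M)$, and let $H$ be the function used in the correction. The ball onto which $p$ is projected contains $\xs$, so $\|\tilde x-\xs\|\le\min\{2r,\|p-\xs\|\}$. We have $\|w(x^0)\|=1$ and $\frac m2\lambda_s(1-\zeta)=W/(2\bar\kappa)\ge1/(3\bar\kappa)$. Theorem \ref{thm:model} and \eqref{sandwich} then give
\begin{equation}\label{Hsharp}
H(x)-H(\xs)\ge\frac{\|x-\xs\|}{3\bar\kappa}-\frac\eta2\qquad\forall x.
\end{equation}
If $\|p-\xs\|\le r/4$, then \eqref{step2} and \eqref{Hsharp} yield
\[
\|x^{k+1}-\xs\|^2\le\frac{r^2}8+\frac{\eta^2M^2}2=\frac{r^2}4.
\]
If $M\ge100\bar\kappa$, then \eqref{step1} and \eqref{Hsharp} yield
\[
\|x^{k+1}-\xs\|\le3\bar\kappa\left(\frac{16r}M+\frac r{4M}\right)\le\frac r2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
We prove $\|x^k-\xs\|\le r_k$ by induction. It holds for $k=0$; assume it holds up to some $k<\ell$. By Lemma \ref{lem:budget}, iteration $k$ does not abort. Since $\theta$ doubles while $\Gamma$ stays bounded, some trial is accepted. Let $\theta$ be its tolerance.

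If $N\ge100\bar\kappa$, then $M\ge N\ge100\bar\kappa$, because $\ell\theta^2\ge1$. Otherwise $N\ge16\chi$ and $N\ell\ge1800^2\bar\kappa\beta^2$. In that case, if $\theta>1/(180\beta)$, then $M\ge N\ell\theta^2\ge100\bar\kappa$. If $\theta\le1/(180\beta)$, then Lemma \ref{lem:trial}(b) gives $\|p-\xs\|\le r_k/4$. In every case Lemma \ref{lem:corr} completes the induction.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:rows}}
\begin{proof}[Proof of Lemma \ref{lem:fista}]
We recall the standard argument. Since $p_j-q_j=\gamma_j(v_j-v_{j-1})$, smoothness and convexity give
\[
H(p_j)\le(1-\gamma_j)H(p_{j-1})+\gamma_jH(u)+\gamma_j\nabla H(q_j)^\top(v_j-u)+\frac{\gamma_j^2}{2\eta}\|v_j-v_{j-1}\|^2.
\]
Multiply by $c_j=\eta j(j+1)/2$. We have $c_j(1-\gamma_j)=c_{j-1}$, $c_j\gamma_j^2\le2\eta$, and
\[
c_j\gamma_j\nabla H(q_j)^\top(v_j-u)=\|v_{j-1}-u\|^2-\|v_j-u\|^2-\|v_j-v_{j-1}\|^2.
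\]
Telescoping gives $c_j(H(p_j)-H(u))+\|v_j-u\|^2\le\|z-u\|^2$ for every $j$. The case $j=M$ implies \eqref{step1}. Since $c_j\le\eta M^2$ for $j\le M$, each of $v_1,\dots,v_M$ satisfies \eqref{step2}. So does their convex combination $p_M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A trial uses $N\le N\ell\theta^2$ iterations, and a correction uses $M\le2N\ell\theta^2$. The executed trials of a round satisfy $\sum\theta^2\le400$. Hence every round, aborted or not, uses at most $1200N\ell$ iterations. By Lemma \ref{lem:fista} and Theorem \ref{thm:conv}, every round with $N\ge N_\star$ returns an $\epsilon$-optimal point. The first such round has $N<2N_\star$. Summing over the rounds gives $J(\epsilon)\le4800N_\star\ell\le C\mathcal T$.
\end{proof}

For Theorem \ref{thm:rows} we use the following known result.

\begin{lemma}[{\cite[Section 5]{AZ}, with batch size one}]\label{lem:kat}
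Let $G(p)=\frac1m\sum_{i=1}^mg_i(p)+\|p-z\|^2$, where each $g_i$ is convex with $L_i$-Lipschitz gradient, and let $\bar L=\frac1m\sum_iL_i$. For $\delta\in(0,1/2)$, the Katyusha method returns $p$ with $\mathbb E\,G(p)-\min G\le\delta(G(z)-\min G)$ after $O\big((m+\sqrt{m\bar L})\log(1/\delta)\big)$ evaluations of component gradients.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:rows}]
To compute an $M$-step, put $c_0=\eta M^2/2$ and $G(p)=c_0H(p)+\|p-z\|^2$. We look for a point that satisfies the relative error criterion
\begin{equation}\label{relerr}
\|\nabla G(p)\|\le\|p-z\|.
\end{equation}
For such $p$, strong convexity gives
\[
c_0H(u)+\|u-z\|^2\ge G(p)-\|p-z\|\|u-p\|+\|u-p\|^2\ge c_0H(p)+\tfrac12\|u-p\|^2,
\]
which implies \eqref{step1} and \eqref{step2}.

The gradient of $G$ is $\Lambda$-Lipschitz with $\Lambda=M^2/2+2$. Let $p^*$ minimize $G$. Then \eqref{relerr} holds whenever $\|p-p^*\|\le\|z-p^*\|/(\Lambda+1)$. The function $H$ is a sum over rows, so Lemma \ref{lem:kat} applies with $\bar L=M^2\|A\|_F^2/2\le M^2n/2$. Taking $\delta=1/(\Lambda(\Lambda+1)^2)$ gives
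\[
\mathbb E\|p-p^*\|^2\le\frac{\delta\Lambda}2\|z-p^*\|^2=\frac{\|z-p^*\|^2}{2(\Lambda+1)^2}.
\]
By Markov's inequality, \eqref{relerr} holds with probability at least $1/2$. Repeating independently until it holds produces an $M$-step in $O((m+\sqrt{mn}M)\log(2M))$ expected row operations.

Now start the doubling at $N_0=\lceil\sqrt{m/n}\rceil$. Note that $m\ge n$ by Lemma \ref{lem:adm}(b). Every step has parameter at least $N_0$, so $m\le\sqrt{mn}M$ in the cost above. The step parameters of a round sum to at most $1200N\ell$, so the round costs $O(\sqrt{mn}\,N\ell\log(2N\ell))$ in expectation. Summing over the rounds with $N\le2\max\{N_0,N_\star\}$ and using $\ell\le\mathcal T$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
We use a chain and a resisting oracle in the manner of Nemirovski and Yudin \cite{NY}. The difficulty is that the uncorrupted rows must be well conditioned without being useful to the algorithm. We achieve this by pairing such rows with corrupted copies and deciding late which copy is correct. The notation is local to this subsection, and \eqref{norm} is not imposed.

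The first lemma rounds to a vertex of a polytope, as in Beck and Fiala \cite{BF}.

\begin{lemma}\label{lem:online}
Let $2\le N\le n_0$ and $P=4\cdot7000^2n_0^3$. Let $\mathcal Y_1,\dots,\mathcal Y_N\subseteq\R^P$ be subspaces of dimension at most $n_0$. One can choose $s_j\perp\mathcal Y_j$, depending only on $\mathcal Y_1,\dots,\mathcal Y_j$, with the following properties. Put
\[
\xi=N^{-1/2}\sum_{j<N}s_j+s_N,\qquad G=\{i:|\xi_i|=4\}.
\]
Then $\|s_j\|_\infty\le7$ and $\|\xi\|_\infty\le4$. For every $h\in\R^N$, the vector $Z=\sum_jh_js_j$ satisfies
\[
\frac1P\|Z\|^2\le49\|h\|^2,\qquad \frac1P\sum_{i\in G}|Z_i|\ge\frac{\|h\|}{1000}.
\]
\end{lemma}

\begin{proof}
Products of vectors are entrywise, and $\langle\cdot\rangle$ denotes the average of the $P$ entries. Let $\mathcal L_j$ be spanned by $\mathcal Y_j$ and all products of one, two or three of $s_1,\dots,s_{j-1}$, with repetition allowed. Then $\dim\mathcal L_j\le4n_0^3$. Put $X_j=N^{-1/2}\sum_{j'\le j}s_{j'}$, with $X_0=0$.

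We take $s_j$ to be a vertex of the intersection of $\mathcal L_j^\perp$ with a box. For $j<N$, the $i$-th side of the box is $[-1,1]$ if $|(X_{j-1})_i|\le2$, and $\{0\}$ otherwise. By induction, $\|X_j\|_\infty\le3$ for $j<N$. For $j=N$, the box is $\{s:\|X_{N-1}+s\|_\infty\le4\}$. Each box contains $0$, so a vertex exists, and the bounds on $\|s_j\|_\infty$ and $\|\xi\|_\infty$ hold. At a vertex, at most $4n_0^3=P/7000^2$ coordinates are not at an endpoint of their side. In particular, at most this many lie outside $G$.

The $s_j$ are mutually orthogonal. For $j<N$ we thus have $\langle X_{j-1}^2\rangle\le1$, so at least $3P/4$ sides equal $[-1,1]$, and $\langle s_j^2\rangle\ge1/2$. Also $|s_N|\ge1$ on $G$, so $\langle s_N^2\rangle\ge1/2$. Hence $\|h\|^2/2\le\langle Z^2\rangle\le49\|h\|^2$.

Next let $Y=\sum_{j'<j}h_{j'}s_{j'}$ and $u=h_js_j$. By construction $\langle Y^3u\rangle=0$. Using $4|Yu^3|\le2Y^2u^2+2u^4$, we get
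\[
\langle(Y+u)^4\rangle\le\langle Y^4\rangle+8\langle Y^2u^2\rangle+3\langle u^4\rangle\le\langle Y^4\rangle+11\cdot7^4h_j^2\|h\|^2.
\]
Thus $\langle Z^4\rangle\le11\cdot7^4\|h\|^4$. H\"older's inequality gives $\langle|Z|\rangle\ge\langle Z^2\rangle^{3/2}\langle Z^4\rangle^{-1/2}\ge\|h\|/500$. By the Cauchy--Schwarz inequality, the coordinates outside $G$ contribute at most $7\|h\|/7000$ to $\langle|Z|\rangle$.
\end{proof}

\begin{lemma}\label{lem:hard}
There is an absolute constant $C_1$ with the following property. For all integers $N\ge2$, $K\ge1$ and every deterministic matrix--vector algorithm making at most $NK-2$ products, there is an instance such that Assumption \ref{ass:sharp} holds with $\kappa_0\le C_1N$, the pair $(C_1,C_1\sqrt K)$ is admissible, $\Delta(x^0)\le R\le\lambda_s/(2L)$, and the output $\hat x$ satisfies $\Delta(\hat x)\ge2^{-K}R$.
\end{lemma}

\begin{proof}
Put $T=NK$ and $n_0=2T$, take $P$ from Lemma \ref{lem:online}, and let
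\[
\omega=P^{-1/2},\qquad \sigma=\frac1{3000N},\qquad R=\frac{\sigma}{2524\sqrt K}.
\]

\emph{Step 1: the chain.} Split $\{1,\dots,T\}$ into $K$ consecutive blocks of length $N$. Let $k(j)$ be the block containing $j$, and let $h_{[k]}$ be the $k$-th block of $h\in\R^T$. Set $\alpha_j=2^{-k(j)}$ if $j$ is last in its block, and $\alpha_j=2^{-k(j)}/\sqrt N$ otherwise. Then $\|\alpha_{[k]}\|\le\sqrt2\,2^{-k}$ and $\|\alpha\|\le1$. Define a lower bidiagonal matrix $\bar D$ by
\[
(\bar Dh)_j=\frac{2^{-k(j)}}{\sqrt N}\left(\frac{h_j}{\alpha_j}-\frac{h_{j-1}}{\alpha_{j-1}}\right),\qquad \frac{h_0}{\alpha_0}:=0.
\]
Its entries have modulus at most $1$, so $\|\bar D\|\le2$. If $g=\bar Dh$, then $h_j=\alpha_j\sqrt N\sum_{i\le j}2^{k(i)}g_i$. Hence $\|h_{[k]}\|\le\sqrt2N\sum_{k'\le k}2^{k'-k}\|g_{[k']}\|$, and Young's convolution inequality gives $\|\bar D^{-1}\|\le3N$.

Let $V=[v_1,\dots,v_T]\in\R^{n_0\times T}$ have orthonormal columns, with $v_1$ fixed in advance. Put
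\[
D=I+V(\bar D-I)V^\top,\qquad z_\star=RV\alpha,\qquad \xs=(1,z_\star),\qquad x^0=(1,0).
\]
Then $\|D\|\le2$, $\|D^{-1}\|\le3N$, $\Delta(x^0)\le\|z_\star\|\le R$, and $Dz_\star=Rv_1/(2\sqrt N)$.

\emph{Step 2: the measurements.} Apply Lemma \ref{lem:online} with length $n_0$ and zero subspaces, and multiply the vectors by $\omega$. This gives a fixed $Q\in\R^{P\times n_0}$ with entries of modulus at most $7\omega$, with $\|Q\|\le7$, and with $\omega\|Qg\|_1\ge\|g\|/1000$ for all $g$. Therefore
\begin{equation}\label{QD}
\|QDg\|\ge\omega\|QDg\|_1\ge\|Dg\|/1000\ge\sigma\|g\|.
\end{equation}
For each block $k$, let $(s_j)_{k(j)=k}$, $\xi^k$ and $G_k$ be given by Lemma \ref{lem:online} with length $N$. The subspaces are specified in Step 5. Put $B_k=\omega\sum_{k(j)=k}s_jv_j^\top$ and $\delta_k=4\omega R2^{-k}\le\omega/(2\sqrt K)$. Then $B_kz_\star=\delta_k\xi^k/4$.

The instance has three types of rows, where $i\le P$, $k\le K$, and both signs occur.
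\begin{itemize}
\item[(I)] The row $(25,0)$, with measurement $625$.
\item[(II)] The row $(\omega,\pm(QD)_{i,:})$, with measurement $(\omega\pm(QDz_\star)_i)^2$.
\item[(III)] Two copies of the row $(\omega/\sqrt K,\pm(B_k)_{i,:})$, one with measurement $(\omega/\sqrt K+\delta_k)^2$ and one with measurement $(\omega/\sqrt K-\delta_k)^2$.
\end{itemize}
Rows of types I and II are uncorrupted. For each pair of copies of type III, the true intensity lies between the two measurements, and it equals one of them if $i\in G_k$.

The first column of $A$ is orthogonal to the others and has squared norm $631$. The remaining submatrix has squared norm at most $2\cdot14^2+4\cdot49=588$. So $\|A\|^2=631$. Neither $b$ nor $\|A\|$ depends on $v_2,\dots,v_T$ or on the $s_j$.

\emph{Step 3: sharpness.} Let $x=(t,z)$, where $t\ge0$ by symmetry, and let $\mathcal E=m(F(x)-F(\xs))$. The loss of each pair of copies of type III is minimal at $\xs$, so these rows contribute nonnegatively to $\mathcal E$. The two residuals of type II with index $i$ are $U_i\pm U_i'$, where
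\[
U_i=\omega^2(t^2-1)+(QDz)_i^2-(QDz_\star)_i^2,\qquad U_i'=2\omega\,(QD(tz-z_\star))_i.
\]
They contribute at least $|U_i|+|U_i'|$.

If $t\ge1/2$, then $\|z-z_\star\|\le2\|tz-z_\star\|+2R|t-1|$. By \eqref{QD},
\[
\mathcal E\ge625|t^2-1|+2\sigma\|tz-z_\star\|\ge\sigma\|x-\xs\|.
\]
If $t<1/2$, then \eqref{QD} and $\|QDz_\star\|\le1$ give
\[
\mathcal E\ge625(1-t^2)+\sum_iU_i\ge467+\sigma^2\|z\|^2\ge466+\sigma\|z\|\ge\sigma\|x-\xs\|.
\]
Thus Assumption \ref{ass:sharp} holds with $\lambda_s=\sigma/m$. It follows that $\kappa_0=631\|\xs\|/\sigma=O(N)$ and $\lambda_s/(2L)=\sigma/2524\ge R$.

\emph{Step 4: admissibility.} Let $h=(h_0,h')$ be a unit vector, and put $\pi_k=\|(V^\top h')_{[k]}\|$. Define $y$ as follows, with $\pm$ matching the sign of the row. On the row of type I it is $\sgn(h_0)$. On type II it is $\pm\omega\sgn((QDh')_i)$. On the uncorrupted copies of type III with $i\in G_k$ it is $\pm\omega\pi_k\sgn((B_kh')_i)$. All other entries are zero.

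Then $\|y\|^2\le5$. Every row of type II or III has inner product at least $\omega/(2\sqrt K)$ with $\xs$, so $|y|\le2\sqrt K|A\xs|$ entrywise. The first coordinates cancel between opposite signs. By \eqref{QD} and Lemma \ref{lem:online},
\[
y^\top Ah\ge25|h_0|+\frac1{500}\|(I-VV^\top)h'\|+\frac1{500}\sum_k\pi_k^2\ge\frac1{500}.
\]
Multiply $y$ by $500\|A\|$. Since $\|A\|$ and $\|A\xs\|$ are bounded by absolute constants, $(C_1,C_1\sqrt K)$ is admissible for a large enough $C_1$.

\emph{Step 5: the resisting oracle.} To answer a query $A(t,z)$, it suffices to know $Dg$ and all $B_kg$ for $g=z$. To answer a query $A^\top y$, it suffices to know $D^\top g$ and all $B_k^\top y^k$, where $g\in\R^{n_0}$ and $y^k\in\R^P$ are fixed linear functions of $y$. Denote these vectors for the $q$-th query by $g_q$ and $y_q^k$, with $y_q^k=0$ for a query of the first kind.

Choose $s_1$ with the zero subspace. On receiving query $q\le T-1$, choose a unit vector $v_{q+1}$ orthogonal to $v_1,\dots,v_q,g_1,\dots,g_q$. This is possible because $2q<n_0$. Choose $s_{q+1}$ by Lemma \ref{lem:online} for the block $k=k(q+1)$, with the subspace $\operatorname{span}\{y_1^k,\dots,y_q^k\}$.

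Whatever happens later, $v_j^\top g_q=0$ and $s_j^\top y_q^{k(j)}=0$ for all $j>q$. Since $\bar D$ is bidiagonal, the answer to query $q$ depends only on $v_1,\dots,v_{q+1}$ and $s_1,\dots,s_q$. It can therefore be given at once, and it agrees with the final matrix $A$.

Pad the run to $T-2$ queries, and treat the output $\hat x=(\hat t,\hat z)$ as query $T-1$. Then $v_T^\top\hat z=0$, so $\Delta(\hat x)\ge|v_T^\top z_\star|=2^{-K}R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $C=4C_1$. When $K\le\ell-1$, Lemma \ref{lem:hard} shows that accuracy $2^{-\ell}R$ requires at least $NK-1\ge NK/2$ products. We make two choices of $(N,K)$.

First take $N=\lfloor\chi/(2C_1)\rfloor$ and $K=\ell-1$. Then $2\kappa\le2\kappa_0\le\chi\le\min\{\beta,\hat\kappa\}$, so (a) holds by Lemma \ref{lem:adm}(a). This gives the lower bound $\Omega(\chi\ell)$.

Next take $N=\lfloor\hat\kappa/C_1\rfloor$ and $K=\min\{\ell-1,\lfloor\beta^2/C_1^2\rfloor\}$. Then $\kappa_0\le\hat\kappa$, $C_1\le\chi$ and $C_1\sqrt K\le\beta$, so (a) holds again. This gives $\Omega(\hat\kappa\min\{\ell,\beta^2\})$.

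The larger of $\chi\ell$ and $\hat\kappa\min\{\ell,\beta^2\}$ is at least $\frac12\min\{\hat\kappa\ell,\chi\ell+\hat\kappa\beta^2\}$, which proves (b). In both cases $n=2NK+1$ and $m=O(K(NK)^3)$.
\end{proof}

\section{Conclusion}\label{sec:concl}
We have determined the local deterministic matrix--vector complexity of sharp RPR in terms of $\kappa_0$ and an admissible pair $(\chi,\beta)$. The linear rate is set by the uncorrupted measurements, and the sharpness constant enters only through a term that does not grow with the accuracy. TAC attains this complexity without knowing any of these parameters. Our lower bound does not cover randomized algorithms, and we leave open whether they must also pay the term $\kappa_0\beta^2$.

\begin{thebibliography}{99}
\bibitem{AZ} Z. Allen-Zhu, ``Katyusha: The first direct acceleration of stochastic gradient methods,'' \emph{J. Mach. Learn. Res.}, vol. 18, 2018. arXiv:1603.05953v6.
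\bibitem{BT} A. Beck and M. Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol. 2, 2009.
\bibitem{BF} J. Beck and T. Fiala, ``Integer-making theorems,'' \emph{Discrete Appl. Math.}, vol. 3, 1981.
\bibitem{BJK} K. Bhatia, P. Jain, and P. Kar, ``Robust regression via hard thresholding,'' arXiv:1506.02428.
\bibitem{DDMP} D. Davis, D. Drusvyatskiy, K. J. MacPhee, and C. Paquette, ``Subgradient methods for sharp weakly convex functions,'' \emph{J. Optim. Theory Appl.}, vol. 179, 2018.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, ``The matrix-vector complexity of $Ax=b$,'' arXiv:2602.04842.
\bibitem{DR} J. C. Duchi and F. Ruan, ``Solving (most) of a set of quadratic equalities: Composite optimization for robust phase retrieval,'' \emph{Inf. Inference}, vol. 8, 2019.
\bibitem{GPS} A. Gilpin, J. Pe\~na, and T. Sandholm, ``First-order algorithm with $O(\ln(1/\epsilon))$ convergence for $\epsilon$-equilibrium in two-person zero-sum games,'' \emph{Math. Program.}, vol. 133, 2012.
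\bibitem{HV} P. Hand and V. Voroninski, ``Corruption robust phase retrieval via linear programming,'' arXiv:1612.03547.
\bibitem{KL} S. Kim and K. Lee, ``Robust phase retrieval by alternating minimization,'' arXiv:2404.15302.
\bibitem{LYs} H. Lu and J. Yang, ``Nearly optimal linear convergence of stochastic primal-dual methods for linear programming,'' arXiv:2111.05530.
\bibitem{LY} H. Lu and J. Yang, ``On the geometry and refined rate of primal-dual hybrid gradient for linear programming,'' arXiv:2307.03664.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nes} Y. Nesterov, ``Smooth minimization of non-smooth functions,'' \emph{Math. Program.}, vol. 103, 2005.
\bibitem{Tseng} P. Tseng, ``On accelerated proximal gradient methods for convex-concave optimization,'' manuscript, 2008.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
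\bibitem{Xiong} Z. Xiong, ``Accessible complexity bounds for restarted PDHG on linear programs with a unique optimizer,'' arXiv:2410.04043.
\bibitem{ZCL} H. Zhang, Y. Chi, and Y. Liang, ``Median-truncated nonconvex approach for phase retrieval with outliers,'' arXiv:1603.03805.
\bibitem{ZAMX} Z. Zheng, N. S. Aybat, S. Ma, and L. Xue, ``Adaptive algorithms for robust phase retrieval,'' arXiv:2409.19162.
\bibitem{ZMX} Z. Zheng, S. Ma, and L. Xue, ``A new inexact proximal linear algorithm with adaptive stopping criteria for robust phase retrieval,'' \emph{IEEE Trans. Signal Process.}, vol. 72, pp. 1081--1093, 2024.
\end{thebibliography}
\end{document}
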